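\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\pf}{\noindent{\bf Proof}. }
\newcommand{\epf}{\hfill$\Box$\par\medskip}

\newtheorem{assumption}{Assumption}
\newtheorem{defin}[assumption]{Definition}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{remark}[assumption]{Remark}
\newtheorem{theorem}[assumption]{Theorem}

\title{The optimal number of nonstationary evaluations\\ for noisy black-box problems in every dimension $n\ge 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

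\begin{abstract}
We study the minimization of a smooth nonconvex function from noisy values. De Santis, Liuzzi and Lucidi analyze a linesearch method by counting all the iterations whose expected gradient norm exceeds a tolerance $\eps$, so that one run serves every tolerance. We determine the best possible guarantee of this type when the unit of cost is the oracle call. A simple derivative-free method makes, in expectation and over its whole infinite run, ${\cal O}(n^2\sigma^2L^3\Delta\,\eps^{-6})$ calls at points where the gradient norm exceeds $\eps$, for all small $\eps$ at once. Here $\sigma^2$ is the noise variance, $L$ the Lipschitz constant of the gradient and $\Delta$ the initial gap. Our main result is that in every dimension $n\ge2$ no method improves this guarantee by more than an absolute constant. The same proof shows that, with exact gradients, the count ${\cal O}(L\Delta\eps^{-2})$ of gradient descent is optimal in every dimension $n\ge2$. In the plane, a single prescribed tolerance can be reached with ${\cal O}(\eps^{-4})$ noisy calls or ${\cal O}(\eps^{-1})$ exact ones. We prove that no method with a count of optimal order can achieve such a saving.
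\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x),\qquad f(x)=\E_\theta[F(x,\theta)],
\end{equation}
where $f$ is smooth and possibly nonconvex, and an oracle call at $z$ returns $F(z,\theta)$ for a fresh realization of $\theta$. There are two natural ways to measure the cost of a method at a tolerance $\eps$. The first is the number $\tau_\eps$ of calls made before a point with $\|\nabla f\|\le\eps$ is reached. The second is the total number $N_\eps$ of calls, over an infinite run, made at points with $\|\nabla f\|>\eps$.

The second measure suits a method that is given no target accuracy, and problems in which every trial point is an experiment on a running system. The numbers $N_\eps$ are all finite exactly when the gradient tends to zero along the entire sequence of trial points. In learning theory, simultaneous bounds on all of them are called uniform-PAC bounds \cite{dann}. We briefly review what is known about the two measures.

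{\em Model-based methods}. Stochastic trust-region methods reach the tolerance in ${\cal O}(\eps^{-2})$ iterations \cite{chen,blanchet}. They average about $\delta^{-4}$ calls per point when the radius is $\delta$. Up to logarithms, the resulting bound on $\tau_\eps$ is ${\cal O}(\eps^{-6})$ \cite{ha}. It improves when common random numbers are available \cite{ha,dsc}, a setting that we do not consider.

{\em Direct search and linesearch methods}. The expected number of iterations that stochastic direct search needs to reach the tolerance is bounded in \cite{dzahini}, and rules with smaller batches are studied in \cite{rvz}. Randomized finite differences reach it with ${\cal O}(n^2\eps^{-6})$ calls \cite{akhavan}. De Santis, Liuzzi and Lucidi \cite{dll} introduce SDFL, a stochastic version of the extrapolation method of \cite{brilli}; see \cite{palmieri} for a nonsmooth counterpart. Their result is of the second type: it bounds by ${\cal O}(n^2\eps^{-2})$ the number of all iterations whose expected gradient norm exceeds $\eps$. They do not bound the number of oracle calls.

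{\em Lower bounds}. In high dimension, the exponents $2$ for exact gradients and $4$ for stochastic gradients are optimal \cite{carmon,arjevani}. Derivative-free methods, however, are mostly applied to problems with few variables, where $\tau_\eps$ can be much smaller \cite{vavasis,bm,cbs}. With exact values, ${\cal O}(\eps^{-1})$ calls suffice in the plane \cite{hz}. Very recently, the optimal randomized exponent of $\tau_\eps$ for exact oracles was shown to equal $2$ only from dimension six onward \cite{ou}; see also \cite{seven}. For noisy values, strongly convex examples give a lower bound of order $n^2\eps^{-4}$ \cite{shamir13}.

\subsection{Our contribution}
We find the optimal guarantee of the type considered in \cite{dll}. We count oracle calls because, unlike iterations, they mean the same thing for all methods. We prove that there are absolute constants $c,C>0$ such that, for every $n\ge2$,
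\begin{equation}\label{main}
c\,n^2\sigma^2L^3\Delta\ \le\ \inf_{\rm methods}\ \limsup_{\eps\to0}\ \eps^6\sup_f\E[N_\eps]\ \le\ C\,n^2\sigma^2L^3\Delta .
\end{equation}
The upper bound is attained by a method with a sufficient decrease test and a doubling stepsize. The main part of \eqref{main} is the lower bound. It holds for all adaptive randomized methods, with no restriction on where they sample. It also holds for an oracle that returns exact values and gradients, with $L\Delta\eps^{-2}$ in place of $n^2\sigma^2L^3\Delta\eps^{-6}$.

In the plane, neither lower bound can be obtained from a lower bound on $\tau_\eps$, since the corresponding statements about $\tau_\eps$ are false. The proof shows instead that a method can be fast at one tolerance only by making too many calls at coarser ones. It follows that every method whose count has the optimal order also needs $\Omega(\eps^{-6})$ noisy calls, or $\Omega(\eps^{-2})$ exact ones, to reach the tolerance for the first time (Theorem~\ref{th:main}).

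\subsection{Assumptions}
The starting point is $x_0=0$, and $n\ge2$ throughout.

\begin{assumption}\label{ass:f}
The function $f$ has compact level sets and an $L$-Lipschitz continuous gradient, and $f(0)-\min f\le\Delta$. We denote the class of such functions on $\R^n$ by $\cC(L,\Delta)$.
\end{assumption}

\begin{assumption}\label{ass:noise}
Each call uses an independent realization of $\theta$, and the variance of $F(x,\theta)$ is at most $\sigma^2$ for every $x$.
\end{assumption}

These are the assumptions of \cite{dll}, except that we omit boundedness of $f$ from above, which on $\R^n$ is incompatible with compactness of all level sets.

\begin{defin}
A method is a measurable rule that selects points $z_1,z_2,\dots$ from a random seed and the previous answers of the oracle. It may know $n,L,\Delta$ and $\sigma$. A method that stops is regarded as calling the oracle at its output forever. We set
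\[
N_\eps=\#\{t:\|\nabla f(z_t)\|>\eps\},\qquad
\tau_\eps=\inf\{t\ge0:\|\nabla f(z_{t+1})\|\le\eps\}.
\]
\end{defin}

Clearly $\tau_\eps\le N_\eps$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. In particular, they do not depend on $n$.

\section{The linesearch-type algorithm}

The Randomized Derivative-Free Linesearch (RDFL) algorithm below has the quadratic sufficient decrease test of SDFL, and its batches are likewise proportional to the inverse fourth power of the stepsize. There are two differences. First, the direction comes from a randomized finite difference \cite{fkm,shamir17}, so that the samples are shared by all coordinates. Second, the stepsize is doubled at most once per iteration, and the batch size is recomputed after each doubling. Thus a large batch, chosen for a short step, is never spent at the far end of a long extrapolation.

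\begin{algorithm}[ht]
\caption{Randomized Derivative-Free Linesearch (RDFL)}
\begin{algorithmic}[1]
\State {\bf data} $\gamma>0$, $\alpha_0>0$, $\sigma\ge0$, $x_0=0$, $c_0=4096$.
\For{$k=0,1,\dots$}
\State set $m_k=\big\lceil c_0\big(n+n^2\sigma^2\gamma^{-2}\alpha_k^{-4}\big)\big\rceil$
\State draw independent points $u_1,\dots,u_{m_k}$ uniformly on the unit sphere
\State call the oracle once at each $x_k\pm\alpha_ku_j$, obtaining $F_j^\pm$
\State set $v_k=\frac{n}{2\alpha_km_k}\sum_j(F_j^+-F_j^-)u_j$
\State set $x_k^+=x_k-\alpha_kv_k/\|v_k\|$ (and $x_k^+=x_k$ if $v_k=0$)
\State set $Y_k=$ (mean of $m_k$ new calls at $x_k^+$) $-$ (mean of $m_k$ new calls at $x_k$)
\If{$Y_k\le-\gamma\alpha_k^2$}
\State set $x_{k+1}=x_k^+$, $\alpha_{k+1}=2\alpha_k$ \quad\texttt{/* success */}
\Else
\State set $x_{k+1}=x_k$, $\alpha_{k+1}=\alpha_k/2$ \quad\texttt{/* failure */}
\EndIf
\EndFor
\end{algorithmic}
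\end{algorithm}

We write
\[
M=L+\gamma,\qquad g_k=\|\nabla f(x_k)\|,\qquad \hat g_k=g_k+M\alpha_k .
\]
Iteration $k$ makes $4m_k$ calls, all within distance $\alpha_k$ of $x_k$. Hence the gradient norm at each of them is at most $\hat g_k$.

\section{Probabilistic estimates}

Let $\cF_k$ be the $\sigma$-field generated by the iterations preceding iteration $k$, and let $e_k=Y_k-f(x_k^+)+f(x_k)$ be the error in the estimated decrease.

\begin{lemma}\label{lem:est}
Let $\bar v_k=\E[v_k|\cF_k]$. Then
\[
\E[e_k^2|\cF_k]\le\frac{2\gamma^2\alpha_k^4}{c_0},\qquad
\|\bar v_k-\nabla f(x_k)\|\le L\alpha_k,\qquad
\E\big[\|v_k-\bar v_k\|^2\big|\cF_k\big]\le\frac{2\hat g_k^2}{c_0}.
\]
\end{lemma}

\pf The first bound follows from $\E[e_k^2|\cF_k]\le2\sigma^2/m_k$. By the divergence theorem, $\bar v_k$ is the mean of $\nabla f$ over the ball of center $x_k$ and radius $\alpha_k$, which gives the second.

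For the third, let $H(u)=(f(x_k+\alpha_ku)-f(x_k-\alpha_ku))/(2\alpha_k)$. This function is odd, and $\|\nabla H\|\le g_k+L\alpha_k$ on the unit sphere. The Poincar\'e inequality on the sphere states that $\E[H^2]\le\E[\|\nabla H\|^2]/(n-1)$ for functions of mean zero. Given $\cF_k$, the terms of $v_k$ are independent and identically distributed. Therefore
\[
\E\big[\|v_k-\bar v_k\|^2\big|\cF_k\big]
\le\frac{n^2}{m_k}\left(\frac{(g_k+L\alpha_k)^2}{n-1}+\frac{\sigma^2}{2\alpha_k^2}\right)
\le\frac{2(g_k+L\alpha_k)^2}{c_0}+\frac{\gamma^2\alpha_k^2}{2c_0}\le\frac{2\hat g_k^2}{c_0}.
\]
\epf

\begin{proposition}\label{prop:success}
If $g_k\ge10M\alpha_k$, the conditional probability given $\cF_k$ that iteration $k$ is a failure is at most $1/64$.
\end{proposition}

\pf We have $\hat g_k\le1.1g_k$. By Lemma~\ref{lem:est} and Chebyshev's inequality, the bounds $\|v_k-\bar v_k\|\le g_k/5$ and $|e_k|\le7\gamma\alpha_k^2$ both hold outside an event of conditional probability at most $61/c_0<1/64$. When they hold, $\|v_k-\nabla f(x_k)\|\le0.3g_k$, so the cosine of the angle between $v_k$ and $\nabla f(x_k)$ exceeds $0.9$. Then
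\[
f(x_k^+)-f(x_k)\le-0.9g_k\alpha_k+L\alpha_k^2/2\le-8\gamma\alpha_k^2,
\]
and hence $Y_k\le-\gamma\alpha_k^2$. \epf

\section{Convergence analysis of RDFL}

For each fixed $k$, the quantities $\alpha_k$, $1/\alpha_k$ and $\|x_k\|$ are bounded by deterministic constants, so the terms of the series below are integrable. We set
\[
\Lambda=\frac{\Delta}{\gamma}+\alpha_0^2+\frac{\Delta^3}{M^3\alpha_0^4}.
\]

\subsection{Preliminary properties}
We start with the usual argument based on an improvement function, as in \cite{dzahini,dll}.

\begin{proposition}\label{prop:steps}
The stepsizes satisfy $\sum_k\E[\alpha_k^2]\le8\Lambda$.
\end{proposition}

\pf Let $\Phi_k=f(x_k)-\min f+\gamma\alpha_k^2/4\ge0$. After a success, $\Phi_{k+1}-\Phi_k\le-\gamma\alpha_k^2+|e_k|+3\gamma\alpha_k^2/4$. After a failure, $\Phi_{k+1}-\Phi_k=-3\gamma\alpha_k^2/16$. By Lemma~\ref{lem:est}, $\E[|e_k|\,|\cF_k]\le\gamma\alpha_k^2/16$. Hence $\E[\Phi_{k+1}-\Phi_k|\cF_k]\le-\gamma\alpha_k^2/8$, and summation gives the result. \epf

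\subsection{Bound on the gradient norm and convergence}
A bound on the number of iterations is not enough to bound $N_\eps$, because the stepsize may fall far below the gradient norm and make the batches very large. Up to the first time that a given tolerance is reached, this difficulty is treated in \cite{jsx,dsc}. The next estimate treats it for the whole run and involves no tolerance.

\begin{proposition}\label{prop:six}
We have $\sum_k\E[\hat g_k^6/\alpha_k^4]\le CM^6\Lambda$.
\end{proposition}

\pf Let $V_k=g_k^6/\alpha_k^4$, and note that $g_{k+1}\le g_k+L\alpha_k$. Suppose that $g_k\ge10M\alpha_k$. A success gives $V_{k+1}\le1.1^6V_k/16\le V_k/8$, and a failure gives $V_{k+1}=16V_k$. By Proposition~\ref{prop:success}, $\E[V_{k+1}|\cF_k]\le V_k/2$. If instead $g_k<10M\alpha_k$, then $V_{k+1}\le16\cdot11^6M^6\alpha_k^2$. In both cases
\[
\E[V_{k+1}|\cF_k]\le V_k/2+CM^6\alpha_k^2 .
\]
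Since $g_0^2\le2L\Delta$, we have $V_0\le8M^6\Lambda$. Summing over $k$ and using Proposition~\ref{prop:steps}, we obtain $\sum_k\E[V_k]\le CM^6\Lambda$. The result follows from $\hat g_k^6/\alpha_k^4\le32(V_k+M^6\alpha_k^2)$. \epf

\begin{theorem}\label{th:upper}
Under Assumptions \ref{ass:f} and \ref{ass:noise}, for any $\gamma,\alpha_0>0$ and all $\eps>0$, RDFL satisfies
\[
\E[N_\eps]\le C\Lambda\left(\frac{nM^2}{\eps^2}+\frac{n^2\sigma^2M^6}{\gamma^2\eps^6}\right).
\]
Moreover, $\sum_t\|\nabla f(z_t)\|^6<\infty$ almost surely. For $\gamma=L$ and $\alpha_0^2=\Delta/L$,
\begin{equation}\label{upper}
\E[N_\eps]\le C\left(\frac{nL\Delta}{\eps^2}+\frac{n^2\sigma^2L^3\Delta}{\eps^6}\right).
\end{equation}
\end{theorem}

\pf Only the iterations with $\hat g_k>\eps$ contribute to $N_\eps$. For these, using also $\hat g_k\ge M\alpha_k$,
\[
4m_k\le8c_0\left(n+\frac{n^2\sigma^2}{\gamma^2\alpha_k^4}\right)
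\le8c_0\left(\frac{n}{M^4\eps^2}+\frac{n^2\sigma^2}{\gamma^2\eps^6}\right)\frac{\hat g_k^6}{\alpha_k^4}.
\]
Proposition~\ref{prop:six} gives the first bound. The stated parameters give $M=2L$ and $\Lambda\le3\Delta/L$, hence \eqref{upper}. Finally, $\alpha_k\to0$ almost surely by Proposition~\ref{prop:steps}, so $m_k\alpha_k^4$ is almost surely bounded. Therefore $\sum_km_k\hat g_k^6<\infty$ almost surely, again by Proposition~\ref{prop:six}. \epf

\section{Worst-case complexity results for arbitrary methods}

We treat two oracles together, and attach to each an exponent $q$ and a constant $Q$.
\begin{itemize}
\item[(N)] The oracle returns $f(z)$ plus an independent centered Gaussian variable of variance $\sigma^2>0$. We set $q=6$ and $Q=n^2\sigma^2L^3\Delta$.
\item[(E)] The oracle returns $f(z)$ and $\nabla f(z)$ exactly. We set $q=2$ and $Q=L\Delta$.
\end{itemize}
In both cases we put $p=q-1/5$. The following theorem, proved in Section~\ref{sec:proof}, is the core of the paper. Gradient norms are truncated at an arbitrary level $\bar\eps$, so the bound cannot be due to a few calls with a very large gradient.

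\begin{theorem}\label{th:lower}
Fix $n\ge2$, $L,\Delta,\bar\eps>0$ and one of the two oracles. For every sufficiently small $\eps>0$ and every method, which may depend on $\eps$, there is $f\in\cC(L,\Delta)$ such that
\[
\Prob\left(\sum_{t\le\tau_\eps}\min\{\|\nabla f(z_t)\|,\bar\eps\}^{p}\ \ge\ c\,Q\,\eps^{p-q}\right)\ge\frac1{32}.
\]
\end{theorem}

We deduce our main result. The suprema are over $f\in\cC(L,\Delta)$.

\begin{theorem}\label{th:main}
Let $n\ge2$ and consider either oracle.
\begin{enumerate}
\item[(i)] Every method satisfies $\displaystyle\limsup_{\eps\to0}\,\eps^q\sup_f\E[N_\eps]\ge cQ$.
\item[(ii)] Some method satisfies $\displaystyle\limsup_{\eps\to0}\,\eps^q\sup_f\E[N_\eps]\le CQ$.
\item[(iii)] If a method satisfies $\sup_f\E[N_\delta]\le\kappa Q\delta^{-q}$ for some $\kappa>0$ and all small $\delta$, then
\[
\sup_f\E[\tau_\eps]\ge c\,\kappa^{1-5q}\,Q\,\eps^{-q}\qquad\text{for all small }\eps.
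\]
\end{enumerate}
\end{theorem}

\pf For oracle (N), point (ii) follows from \eqref{upper}. For oracle (E), gradient descent with stepsize $1/L$ satisfies $\sum_t\|\nabla f(z_t)\|^2\le2L\Delta$, and so $N_\eps\le2L\Delta\eps^{-2}$.

To prove (iii), choose $\bar\eps$ so that its hypothesis holds for all $\delta\le\bar\eps$. Take $f$ from Theorem~\ref{th:lower} and put $\bar\tau=\E[\tau_\eps]$. Then
\begin{align*}
\frac{c}{32}\,Q\,\eps^{p-q}
&\le\int_0^{\bar\eps}p\,\delta^{p-1}\,\E\big[\#\{t\le\tau_\eps:\|\nabla f(z_t)\|>\delta\}\big]\,d\delta\\
&\le\int_0^\infty p\,\delta^{p-1}\min\{\bar\tau,\kappa Q\delta^{-q}\}\,d\delta
=\frac{q}{q-p}\,\bar\tau^{\,1-p/q}(\kappa Q)^{p/q}.
\end{align*}
Raising this inequality to the power $q/(q-p)=5q$ gives (iii).

Finally, suppose that the upper limit in (i) is smaller than $\kappa Q$. Then (iii) applies, and $\tau_\eps\le N_\eps$ gives $c\kappa^{1-5q}\le\kappa$. Hence $\kappa$ is bounded below by an absolute constant, which proves (i). \epf

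\begin{remark}
Under oracle (N), suppose that a method has stepsizes $\delta_k$ with three properties, uniformly on $\cC(L,\Delta)$: the sum $\sum_k\E[\delta_k^2]$ is bounded, the gradient norm at the calls of iteration $k$ is ${\cal O}(\delta_k)$, and the iteration makes ${\cal O}(1+\delta_k^{-r})$ calls, with $r\ge0$. Then $\E[N_\eps]={\cal O}(\eps^{-2-r})$, so $r\ge4$. For such methods the customary batch size $\delta_k^{-4}$ is therefore necessary, even with two variables.
\end{remark}

The hypothesis of (iii) cannot be removed. For oracle (E), this follows from the algorithm of Hollender and Zampetakis \cite{hz}, which has $\tau_\eps={\cal O}(\eps^{-1})$ in the plane. For comparison, we record that their algorithm and its proof adapt to noise.

\begin{proposition}\label{prop:trap}
Let $n=2$ and fix $L,\Delta,\sigma>0$. Under Assumptions \ref{ass:f} and \ref{ass:noise}, for each small $\eps$ there is a method that makes ${\cal O}(\eps^{-4})$ calls and, with probability at least $0.99$, returns $x$ with $\|\nabla f(x)\|\le\eps$.
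\end{proposition}

\pf We maintain a rectangle $B$, a point $x\in B$ and a number $\eta\le\eps/2$ such that
\begin{equation}\label{trap}
f(y)+\eta\|y-x\|>f(x)\qquad\text{for all }y\in\partial B.
\end{equation}
Initially $x=0$, $\eta=\eps/4$ and $B=[-5\Delta/\eps,5\Delta/\eps]^2$. We return $x$ when the longer side $r$ of $B$ is at most $r_0=\eps/(3L)$. At that time, a minimizer of $f+\eta\|\cdot-x\|$ over $B$ is interior by \eqref{trap}. Its gradient norm is at most $\eta$, and hence $\|\nabla f(x)\|\le\eps$.

While $u=r/r_0>1$, put $\beta=c\,\eps\,r\,u^{-1/4}$. Take the two segments that divide $B$ into thirds across its longer side. On each, place a grid of spacing at most $\sqrt{\beta/(2L)}$ that includes the endpoints. Suppose that estimates $\bar F$ at $x$ and on the grids have errors at most $\beta$. Let $x'$ minimize $\bar F$ among $x$ and the grid points $z$ with $\bar F(z)\le\bar F(x)-\eta\|z-x\|-2\beta$.

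Then $f(x')+\eta\|x'-x\|\le f(x)$, so \eqref{trap} holds with $x'$ in place of $x$. By the choice of $x'$ and the triangle inequality, every grid point satisfies $f(z)+\eta\|z-x'\|\ge f(x')-4\beta$. The segment farther from $x'$ is at distance at least $r/6$ from it. Along that segment the derivative of $f+\eta\|\cdot-x'\|$ is $10L$-Lipschitz, so this function is at least $f(x')-5\beta$ there. We discard the third of $B$ beyond the segment, replace $x$ by $x'$, and increase $\eta$ by $31\beta/r$. This preserves \eqref{trap}. Since $r$ is multiplied by $2/3$ every two steps, the increments of $\eta$ sum to at most $\eps/4$ if $c$ is small.

A step uses ${\cal O}(u^{5/8})$ points, and $\beta$ is of order $\eps^2u^{3/4}$. By Chebyshev's inequality, averaging $\lceil C\sigma^2\beta^{-2}u^{3/4}\rceil$ calls per point makes the probability of an error in this step an arbitrarily small multiple of $u^{-1/8}$. The step then costs ${\cal O}(u^{5/8}+\eps^{-4}u^{-1/8})$ calls. We conclude by summing over the steps, in which $1<u={\cal O}(\eps^{-2})$. \epf

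\section{Proof of the lower bound}\label{sec:proof}

The hard function is a steep cone into which a long canyon has been cut. The floor of the canyon descends gently, and its far end contains the only stationary points. The floor also winds at random on all scales. A method that takes long steps therefore lands on the walls, where the gradient is large, and a method that tries to skip much of the canyon lands on the cone.

Hidden descending paths are the standard source of lower bounds in low dimension \cite{vavasis,bm,hz}, and unpredictable random paths are used for this purpose in \cite{bm}. The factor $n^2$ comes from flipping one sign at a time, as in Assouad's method \cite{tsybakov,shamir13}. What is specific to our problem is that the gradient must grow with the prediction error at every scale, and that the progress of an arbitrary method must be charged to these errors.

We work in units in which the floor has slope $1$ and length $T$, the cone has slope $G=2^K$ for an integer $K\ge1$, and the noise of oracle (N) has variance $S$. We set
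\[
d=n-1,\qquad A_k=2^k,\qquad R_k=A_k^{9/8},\qquad D=(T/G)^{1/4},\qquad J=T/D,
\]
and
\[
\lambda=c_1d^2S\quad\text{for oracle (N)},\qquad \lambda=1\quad\text{for oracle (E)}.
\]
Three small absolute constants $a$, $c_*$ and $c_1$ will be fixed in this order. We assume that
\begin{equation}\label{cond}
D\ge1/c_*,\qquad 1\le\lambda\le R_K^4,\qquad R_K\le J,\qquad \lambda T\le G^pD,
\end{equation}
and verify these conditions in Section~\ref{sec:end}. Let $P$ be the smallest integer with $A_P\ge\sqrt{GT}$. Then $P>K$ and
\begin{equation}\label{width}
GD^2\le A_P\le2J/D\le J.
\end{equation}

\subsection{The hard functions}

Write $x=(s,y)\in\R\times\R^d$. Fix $C^2$ functions $\zeta,\psi,\chi:\R\to[0,1]$ with the following properties.
\begin{itemize}
\item $\zeta=1$ on $[-1/2,1/2]$ and $\zeta=0$ outside $(-1,1)$.
\item $\psi$ is nondecreasing, $\psi=0$ on $(-\infty,1]$, $\psi=1$ on $[6,\infty)$, and $\psi'\ge1/10$ on $[3/2,5]$.
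\item $\chi$ is nondecreasing, $\chi=0$ on $(-\infty,3]$ and $\chi=1$ on $[4,\infty)$.
\end{itemize}
For $j\ge1$ and $0\le k\le K$, let $\eta_j$ be uniform on $[-1,1]$ and $\xi_{k,j}$ uniform on $\{-1,1\}^d$, all independent. With ${\bf e}$ the first coordinate vector of $\R^d$, define
\[
\omega(s)=aJ\sum_{j\ge1}\eta_j\,\zeta(s/J-j)\,{\bf e},\qquad
\omega_k(s)=\frac{aA_k}{\sqrt d}\sum_{j\ge1}\zeta(s/R_k-j)\,\xi_{k,j}.
\]
For $0\le k\le P$, let
\[
\Gamma_k=\omega+\sum_{l=k}^K\omega_l,\qquad \rho_k(x)=\|y-\Gamma_k(s)\|,
\]
so that $\Gamma_k=\omega$ for $k>K$. The floor will follow $\Gamma_0$, and the wall at distance about $A_k$ from it will follow the smoother curve $\Gamma_k$.

At any $s$, at most two terms of each sum over $j$ are nonzero. Since $\sum_kA_k/R_k<\infty$ and $A_P\le J$, we can fix $a$ so that, for all $k\le P$,
\begin{equation}\label{curves}
\Gamma_k(0)=0,\qquad\|\Gamma_k'\|\le\frac1{10},\qquad\|\Gamma_k''\|\le\frac1{A_k},\qquad\|\Gamma_k-\Gamma_0\|\le\frac{A_k}{10}.
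\end{equation}
We then set $c_*=\min\{a/192,\ 9^{-5}/4\}$.

Define $h:\R\to\R$ by $h(0)=0$, with $h'(s)$ equal to the projection of $-1+(s-T)_+-(-s)_+$ onto $[-G,G]$. Let $b(x)=G\sqrt{G^2+\|x\|^2}$. The random hard function is
\begin{equation}\label{hard}
f=W_P+h(s)+\chi(\rho_P/A_P)\,\big(b(x)-h(s)\big),\qquad
W_k=\sum_{l=0}^kA_l^2\,\psi(\rho_l/A_l).
\end{equation}
The {\em canyon} is the set $\cK=\{\rho_P\le6A_P\}$. It depends on $\eta$ but not on $\xi$. By \eqref{curves}, outside $\cK$ the function $f$ coincides with the deterministic function $\bar b=b+\sum_{l=0}^PA_l^2$.

\begin{lemma}\label{lem:smooth}
There is an absolute constant $C_1$ such that $f\in\cC(C_1,2T)$ for all $\eta$ and $\xi$.
\end{lemma}

\pf Where $\rho_k>0$, put $\nu_k=(y-\Gamma_k(s))/\rho_k$. Then
\[
\nabla\rho_k=(-\nu_k^\top\Gamma_k',\ \nu_k),\qquad\|\nabla^2\rho_k\|\le C/\rho_k+1/A_k.
\]
The term of index $k$ in $W_P$ is locally constant unless $A_k\le\rho_k\le6A_k$, and in that range its Hessian is bounded by $C$. The range implies $0.9A_k\le\rho_0\le6.1A_k$, which holds for at most three values of $k$. Thus
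\begin{equation}\label{Wbounds}
\|\nabla W_k\|\le CA_k,\qquad\|\nabla^2W_k\|\le C\qquad(0\le k\le P).
\end{equation}
The gradients of $b$ and $h$ are $1$-Lipschitz and have norm at most $G$. Moreover $G|s|-CGT\le h(s)\le G|s|$, and $\|y\|\le CT$ on $\cK$. Therefore, on $\cK$,
\[
0\le b-h\le CGT\le CA_P^2,\qquad\|\nabla(b-h)\|\le2A_P.
\]
The first and second derivatives of $\chi(\rho_P/A_P)$ are bounded by $C/A_P$ and $C/A_P^2$, and they vanish outside $\cK$. The product rule shows that $\nabla f$ is Lipschitz continuous with an absolute constant.

On $\cK$ the variable $y$ is bounded and $f\ge h$, while $f\ge b$ outside $\cK$. Hence the level sets are compact. Finally, $f(0)=0$ and $f\ge\min h=-T-1/2$. \epf

The next lemma bounds the gradient from below in terms of the distance from the floor.

\begin{lemma}\label{lem:grad}
If $s\le T$ or $x\notin\cK$, then
\[
\|\nabla f(x)\|>\frac12\qquad\text{and}\qquad\|\nabla f(x)\|\ge\frac1{50}\min\{\rho_0(x),G\}.
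\]
\end{lemma}

\pf Let $\mu_k=A_k\psi'(\rho_k/A_k)\ge0$ and $\mu=\sum_k\mu_k$, so that $\nabla W_P=\sum_k\mu_k\nabla\rho_k$. If $\mu_k>0$, then $\rho_k\ge A_k$, and \eqref{curves} gives $\nu_k^\top\nu_0\ge0.9$. Thus either $\mu=0$ and $\nabla W_P=0$, or
\[
\nu_0^\top\nabla_yW_P\ge0.9\mu,\qquad|\partial_sW_P|\le\mu/10.
\]
There are three cases.
\begin{enumerate}
\item {\em $\rho_P\le3A_P$.} Here $\nabla f=\nabla W_P+\nabla h$. Since $x\in\cK$, we have $s\le T$ and $h'(s)\le-1$. Hence
\[
\|\nabla f\|\ge\max\{0.9\mu,\ 1-\mu/10\}\ge0.9.
\]
This proves both bounds if $\rho_0<2$. Otherwise, since $\rho_0\le3.1A_P$, there is $k\le P$ with $2A_k\le\rho_0<4A_k$. Then $1.9\le\rho_k/A_k\le4.1$, so $\mu\ge A_k/10\ge\rho_0/40$ and $\|\nabla f\|\ge\rho_0/50$.

\item {\em $3A_P<\rho_P<4A_P$.} Here $\mu\ge\mu_P\ge A_P/10$. Since $b\ge h$, the term containing $\chi'$ makes a nonnegative contribution to $\nu_0^\top\nabla_yf$. By \eqref{width},
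\[
\nu_0^\top\nabla_yf\ge0.09A_P-G\ge G.
\]

\item {\em $\rho_P\ge4A_P$.} Here $\rho_k>6A_k$ for all $k<P$, so $\nabla f=\mu_P\nabla\rho_P+\nabla b$. We have $\|\nabla\rho_P\|\ge1$ and
\[
x^\top\nabla\rho_P=\rho_P+\nu_P^\top\big(\omega(s)-s\,\omega'(s)\big)\ge-|s|/5.
\]
As $\nabla b$ is a positive multiple of $x$, the cosine of the angle between $\nabla\rho_P$ and $\nabla b$ is at least $-1/5$. It follows that $\|\nabla f\|\ge0.9\|\nabla b\|$. Since $\|x\|\ge\rho_P/2\ge G$, this is at least $0.9G/\sqrt2>G/2$.
\end{enumerate}
\epf

We also need to know how much a call reveals about one vector $\xi_{k,j}$. Let
\[
\cK_{k,j}=\cK\cap\{|s-jR_k|\le R_k\}.
\]

\begin{lemma}\label{lem:flip}
Fix $k\le K$ and $j\ge1$, and let $f^{(i)}$ be obtained from $f$ by changing the sign of the $i$-th entry of $\xi_{k,j}$. Then $f^{(i)}=f$ outside the closed set $\cK_{k,j}$, and
\[
\sum_{i=1}^d\big(f^{(i)}(x)-f(x)\big)^2\le\frac{CA_k^4}{d}\qquad\text{for all }x.
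\]
\end{lemma}

\pf The change adds the same number $\beta_i(s)$ to the $i$-th coordinate of each of $\Gamma_0,\dots,\Gamma_k$, and leaves the other curves unchanged. We have $|\beta_i|\le2aA_k/\sqrt d$, and $\beta_i(s)=0$ when $|s-jR_k|\ge R_k$. Outside $\cK$, both functions equal $\bar b$. This proves the first claim.

The difference $f^{(i)}(x)-f(x)$ is the increment of $W_k$ when the $i$-th coordinate of $y$ is moved by $-\beta_i(s)$. By \eqref{Wbounds}, its absolute value is at most $|\beta_i|\,|\partial_{y_i}W_k(x)|+C\beta_i^2$. The sum of the squares is therefore at most
\[
C\,\frac{A_k^2}{d}\,\|\nabla W_k(x)\|^2+Cd\,\frac{A_k^4}{d^2}\le\frac{CA_k^4}{d}.
\]
\epf

\subsection{Progress along the canyon}

Fix a method and run it on the random function $f$. Write $z_t=(s_t,y_t)$, and say that call $t$ is {\em inside} if $z_t\in\cK$ and {\em outside} otherwise. Let $N=\lceil\lambda T\rceil$. Let $t^*$ be the first inside call with $s_t>T$, and set $t^*=N+1$ if there is none among the first $N$ calls. Lemma~\ref{lem:grad} applies to all calls $t<t^*$.

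We measure progress by the {\em frontier}
\[
\phi_t=\max\Big(\{0\}\cup\Big\{u:\sum_{t'\le t,\ t'\ {\rm inside}}(s_{t'}-u)_+^4\ge\lambda\Big\}\Big).
\]
It is nondecreasing in $t$, and $\phi_0=0$. Since $\lambda^{1/4}\le J$ by \eqref{cond},
\begin{equation}\label{lag}
\phi_t\ge s_{t'}-J\qquad\text{for every inside call }t'\le t.
\end{equation}
For an inside call, let $r_t=(s_t-\phi_{t-1})_+$. Its {\em rank} is the largest $k\in\{0,\dots,K\}$ with $r_t>4R_k$; it has no rank if $r_t\le4$. Each call $t<t^*$ receives the weight
\[
w_t=\begin{cases}
1/D&\text{if it is outside or has rank $K$},\\[1mm]
\min\{R_k^5,\lambda R_k\}/(\lambda T)&\text{if it has rank $k<K$},\\[1mm]
1/(\lambda T)&\text{if it is inside and has no rank},
\end{cases}
\]
and $w_t=0$ for $t\ge t^*$. The rank and the weight of call $t$ are functions of $\eta$ and $z_1,\dots,z_t$ alone.

\begin{proposition}\label{prop:weight}
With probability at least $1/2$, we have $\sum_tw_t\ge c_*$.
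\end{proposition}

\pf We first show that long jumps rarely land in the canyon. For $u\in(0,T/2)$, let $t(u)$ be the first inside call with $s_t>u$. Say that $u$ is {\em skipped} if $t(u)$ exists, at most $c_*D$ outside calls precede it, and $s_{t(u)}>u+2J$.

Fix $u$. Consider an auxiliary run, with the same seed and the same noise, in which all calls with $s>u$ are answered using $\bar b$ in place of $f$. This run is independent of the variables $\eta_j$ with $(j-1)J>u$. It selects the same points as the true run up to and including call $t(u)$. Hence, if $u$ is skipped, one of its first $\lfloor c_*D\rfloor+1$ calls with $s>u$ lies in $\cK$ and has $s>u+2J$.

For a call with $s>u+2J$, let $j$ be an integer nearest to $s/J$. Then $(j-1)J>u$ and $\zeta(s/J-j)=1$. Given the auxiliary run and the other variables $\eta_{j'}$, the first coordinate of $\omega(s)$ is uniform on an interval of length $2aJ$. So the call lies in $\cK$ with probability at most $6A_P/(aJ)$. By \eqref{cond} and \eqref{width},
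\[
\Prob(u\text{ is skipped})\le(c_*D+1)\,\frac{12}{aD}\le\frac{24c_*}{a}\le\frac18.
\]
By Fubini's theorem and Markov's inequality, with probability at least $1/2$ the set of skipped points has measure at most $T/8$.

Suppose that this event occurs and that $\sum_tw_t<c_*$. We derive a contradiction. Every call before $t^*$ has weight at least $1/(\lambda T)$, so $t^*\le N$. Also, fewer than $c_*D$ calls before $t^*$ are outside or have rank $K$.

Say that an inside call $t\le t^*$ {\em crosses} $u$ if $\phi_{t-1}<u<s_t$. The points crossed by $t$ form an interval of length $r_t$. Suppose that $t$ crosses a point $u\in(0,T/2)$ that is not skipped. If $t=t(u)$, then $u\in[s_t-2J,s_t]$. If $t>t(u)$, then $u\in[\phi_{t-1},\phi_{t-1}+J]$ by \eqref{lag}. Thus each call crosses a set of such points of measure at most $3J$. The calls of rank $K$ before $t^*$, together with $t^*$ itself, therefore cross such points of total measure at most
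\[
3J(c_*D+1)\le6c_*T\le T/8.
\]

There remains a set $U\subset(0,T/2)$ of measure at least $T/4$ whose points are crossed only by calls in
\[
I=\{t<t^*:\ t\text{ is inside and does not have rank }K\}.
\]
Let $u\in U$. By \eqref{lag}, $\phi_{t^*}\ge T-J>u$. Consider the first time at which the frontier is at least $u$. The inside calls made up to that time satisfy $\sum(s_t-u)_+^4\ge\lambda$, and those with $s_t>u$ all cross $u$. Hence
\[
\sum_{t\in I,\ t\ {\rm crosses}\ u}\min\{r_t^4,\lambda\}\ge\lambda.
\]
We integrate over $U$. A call of rank $k<K$ has $r_t\le4R_{k+1}\le9R_k$, and a call with no rank has $r_t\le4$. Therefore
\[
\frac{\lambda T}{4}\le\sum_{t\in I}\min\{r_t^5,\lambda r_t\}\le9^5\lambda T\sum_tw_t<9^5c_*\lambda T,
\]
which contradicts the choice of $c_*$. \epf

\subsection{Bound on the gradient norm at the trial points}

We now show that a fixed fraction of the weight is carried by calls whose distance from the floor is of the order $A_k$ given by their rank.

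\begin{proposition}\label{prop:pay}
If the absolute constant $c_1$ is small enough, then with probability at least $1/32$,
\[
\sum_{t<t^*}\min\{\|\nabla f(z_t)\|,G\}^p\ge c\,\lambda T.
\]
\end{proposition}

\pf We trim the weights by setting
\[
\tilde w_t=\min\Big\{w_t,\ \Big(c_*-\sum_{t'<t}w_{t'}\Big)_+\Big\},\qquad\Sigma=\sum_t\tilde w_t.
\]
Then $\Sigma\le c_*$, and $\E[\Sigma]\ge c_*/2$ by Proposition~\ref{prop:weight}. Each $\tilde w_t$ is still a function of $\eta$ and $z_1,\dots,z_t$.

For a call $t<t^*$ of rank $k$, say that coordinate $i$ is {\em wrong} if
\[
\big|(y_t-\Gamma_0(s_t))_i\big|\ge aA_k/\sqrt d,
\]
and let $\pi_t$ be the fraction of wrong coordinates. For all other calls set $\pi_t=1$. We claim that
\begin{equation}\label{claim}
\E\Big[\sum_t\tilde w_t\pi_t\Big]\ge\frac12\,\E[\Sigma]-\frac{c_*}{16}.
\end{equation}

{\em Few earlier calls are informative.} Assign a call $t<t^*$ of rank $k$ to the pair $(k,j)$, where $j=\lfloor s_t/R_k+1/2\rfloor$. Then $1\le j\le2T/R_k$, $z_t\in\cK_{k,j}$ and $\zeta(s_t/R_k-j)=1$. Every point of $\cK_{k,j}$ has
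\[
s\ge s_t-3R_k/2>\phi_{t-1}+2R_k.
\]
The definition of $\phi_{t-1}$, applied at $u=\phi_{t-1}+R_k$, shows that fewer than $\lambda/R_k^4$ calls before $t$ lie in $\cK_{k,j}$.

Fix $(k,j)$ and $\eta$. Record the seed, the points and the answers of the first $N$ calls, but end the record just before the answer to the $\lceil\lambda/R_k^4\rceil$-th call in $\cK_{k,j}$, if there is one. This record contains fewer than $\lambda/R_k^4$ answers at points of $\cK_{k,j}$. It nevertheless determines all the calls assigned to $(k,j)$ and their trimmed weights.

Let $\Prob_\xi$ be the law of the record given $\xi$. Let $\xi^{(i)}$ be obtained by changing the sign of the $i$-th entry of $\xi_{k,j}$, and let $\delta_i(\xi)$ be the total variation distance between $\Prob_\xi$ and $\Prob_{\xi^{(i)}}$.

If $R_k^4\ge\lambda$, the record contains no answer from $\cK_{k,j}$, so $\delta_i(\xi)=0$ by Lemma~\ref{lem:flip}. This covers $k=K$, and it covers all $k$ for oracle (E).

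If $R_k^4<\lambda$, the oracle is (N). By the chain rule, the Kullback--Leibler divergence ${\rm KL}(\Prob_\xi\|\Prob_{\xi^{(i)}})$ is the expectation under $\Prob_\xi$ of the sum of $(f^{(i)}(z_t)-f(z_t))^2/(2S)$ over the recorded answers. Pinsker's inequality $\delta_i^2\le{\rm KL}/2$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:flip} give
\begin{equation}\label{tv}
\frac1d\sum_{i=1}^d\delta_i(\xi)
\le\left(\frac1{2d}\cdot\frac{\lambda}{R_k^4}\cdot\frac{CA_k^4}{2dS}\right)^{1/2}
\le C\sqrt{c_1}\,A_k^{-1/4}.
\end{equation}

{\em About half of the coordinates are wrong.} Let $Z$ be the total trimmed weight of the calls assigned to $(k,j)$. Let $Z_i^\xi$ be the part of $Z$ due to calls whose coordinate $i$ is wrong when the signs are $\xi$. For fixed $\xi$, both are functions of the record.

At an assigned call, replacing $\xi$ by $\xi^{(i)}$ moves the $i$-th coordinate of $\Gamma_0(s_t)$ by exactly $2aA_k/\sqrt d$. So this coordinate is wrong for at least one of the two choices, and $Z_i^\xi+Z_i^{\xi^{(i)}}\ge Z$ for every record. Consequently
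\[
\E_\xi\big[Z_i^\xi\big]+\E_{\xi^{(i)}}\big[Z_i^{\xi^{(i)}}\big]\ge\E_\xi[Z]-\delta_i(\xi)\sup Z.
\]
The last term vanishes if $R_k^4\ge\lambda$. Otherwise $k<K$ and
\[
\sup Z\le\Big\lceil\frac{\lambda}{R_k^4}\Big\rceil\frac{R_k^5}{\lambda T}\le\frac{2R_k}{T}.
\]
We average over $i$, $\xi$ and $\eta$. Since $\xi^{(i)}$ and $\xi$ have the same law, \eqref{tv} yields
\[
\E\Big[\sum_{t\ {\rm assigned\ to}\ (k,j)}\tilde w_t\pi_t\Big]\ge\frac12\,\E[Z]-C\sqrt{c_1}\,A_k^{-1/4}\,\frac{R_k}{T}.
\]
Summed over $j\le2T/R_k$ and over $k$, the error terms total at most $C\sqrt{c_1}\sum_k2^{-k/4}$. We fix $c_1$ so that this is at most $c_*/16$. The unassigned calls have $\pi_t=1$, so \eqref{claim} follows.

{\em From wrong coordinates to gradients.} Let $X$ be the total trimmed weight of the calls with $\pi_t\ge1/4$. Then $X\ge\sum_t\tilde w_t(\pi_t-1/4)$, so \eqref{claim} gives
\[
\E[X]\ge\frac14\,\E[\Sigma]-\frac{c_*}{16}\ge\frac{c_*}{16}.
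\]
Since $X\le c_*$, we obtain $\Prob(X\ge c_*/32)\ge1/32$.

It remains to check that every call $t<t^*$ with $\pi_t\ge1/4$ satisfies
\begin{equation}\label{paid}
\min\{\|\nabla f(z_t)\|,G\}^p\ge c\,\lambda T\,w_t.
\end{equation}
We use Lemma~\ref{lem:grad}, noting that such a call has $\rho_0(z_t)\ge aA_k/2$ if its rank is $k$.
\begin{itemize}
\item If the call is inside and has no rank, its gradient norm exceeds $1/2$ and $\lambda Tw_t=1$.
\item If it has rank $k<K$, its gradient norm is at least $cA_k$. For oracle (N), $\lambda Tw_t\le R_k^5=A_k^{45/8}\le A_k^p$. For oracle (E), $\lambda Tw_t=R_k=A_k^{9/8}\le A_k^p$.
\item If it has rank $K$ or is outside, then $\rho_0(z_t)\ge aG/2$, so its gradient norm is at least $cG$. By \eqref{cond}, $\lambda Tw_t=\lambda T/D\le G^p$.
\end{itemize}
Summing \eqref{paid} on the event $X\ge c_*/32$ completes the proof. \epf

\subsection{Rescaling}\label{sec:end}

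\noindent{\bf Proof of Theorem~\ref{th:lower}}. Let $G$ be the largest power of two not exceeding $\bar\eps/(2\eps)$, and put
\[
T=\frac{L\Delta}{8C_1\eps^2},\qquad S=\frac{\sigma^2L^2}{16C_1^2\eps^4},\qquad
\tilde f(x)=\frac{4C_1\eps^2}{L}\,f\Big(\frac{Lx}{2C_1\eps}\Big),
\]
where $S$ is needed only for oracle (N). As $\eps\to0$ with the other parameters fixed, $D$, $J$, $R_K$ and $\lambda$ have the orders $\eps^{-1/4}$, $\eps^{-7/4}$, $\eps^{-9/8}$ and $\eps^{2-q}$, respectively. Thus $\lambda T$ has order $\eps^{-q}$, while $G^pD$ has order $\eps^{-q-1/20}$. Hence \eqref{cond} holds for all sufficiently small $\eps$.

By Lemma~\ref{lem:smooth}, $\tilde f\in\cC(L,\Delta)$. After rescaling, a method for $\tilde f$ is a method for $f$, and noise of variance $\sigma^2$ becomes noise of variance $S$. At corresponding points $\nabla\tilde f=2\eps\nabla f$. By Lemma~\ref{lem:grad}, all calls before $t^*$ have $\|\nabla\tilde f\|>\eps$, so $t^*-1\le\tau_\eps$. Proposition~\ref{prop:pay} shows that, with probability at least $1/32$, the calls of the method for $\tilde f$ satisfy
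\[
\sum_{t\le\tau_\eps}\min\{\|\nabla\tilde f(z_t)\|,\bar\eps\}^p\ge c\,(2\eps)^p\lambda T\ge c\,Q\,\eps^{p-q}.
\]
For oracle (N), the last inequality uses $d\ge n/2$. The probability here includes the random choice of $\eta$ and $\xi$, so the same bound holds for at least one fixed choice of them. \epf

\section{Conclusions}

We have determined, up to absolute constants, the best asymptotic guarantee on the number of calls that a single run of a method for problem \eqref{prob} spends at nonstationary points. It is $n^2\sigma^2L^3\Delta\,\eps^{-6}$ in every dimension $n\ge2$. In this measure, the combination of $\eps^{-2}$ iterations with batches of size $\eps^{-4}$, which underlies \cite{dll} and much of stochastic derivative-free optimization, cannot be improved by any method.

This contrasts with the cost of reaching one prescribed tolerance. With exact information, the exponent of gradient descent for $\tau_\eps$ is optimal only in dimension six or more \cite{ou}, whereas its exponent for $N_\eps$ is optimal already in the plane. Theorem~\ref{th:lower} gives the reason: a method that reaches the tolerance sooner must make an excess of calls where the gradient is larger.

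The lower bound concerns all trial points. It does not apply if a method is charged only for the points that it chooses to report. The range of $\eps$ in which it holds depends on $n$, and the hard functions have level sets whose diameter grows as $\eps$ decreases. We leave open the optimal count when this diameter is prescribed, the case $n=1$, and whether the factor $n$ in the first term of \eqref{upper} is necessary for exact function values.

\end{document}
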